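# THE NUMBER OF ITERATIONS OF A PROJECTION-TYPE METHOD FOR RANDOM EUCLIDEAN WEBER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an average-case analysis of the projection-type method of Jiang and Chen for the Euclidean Weber problem. The $n$ customers have independent, identically distributed bounded weights and are drawn independently from a bounded density with bounded support. The minimizer of the expected cost is assumed to be interior to the constrained area, and the density to be continuous and positive there. In the plane, the relative error in cost after $k$ steps is $O(k^{-4})$, with a constant that is bounded in probability as $n\to\infty$. The number $N$ of iterations needed for a tolerance $\varepsilon\to0$ obeys two different laws. If $n\varepsilon^2\to\infty$, then $N$ is asymptotic in probability to a constant times $(n/\varepsilon)^{1/3}$, under a nondegeneracy condition that we verify for a class of warm starts. If $n\varepsilon^2\to0$ and the initial multipliers are uniformly random, then $N/(\sqrt n\log(1/(\varepsilon\sqrt n)))$ has an explicit Fréchet limit, and a slack factor $\alpha\in(0,2)$ asymptotically divides $N$ by exactly $\alpha$. The corresponding results are proved in every dimension $d\ge2$.

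*Mathematics subject classification:* 90B85, 90C25, 65K05, 60F05.

*Key words:* Weber problem, Projection-type method, Douglas–Rachford splitting, Average-case analysis, Slack factor.

## 1. Introduction

Given customers $a_1,\dots,a_n\in R^d$, positive weights $w_1,\dots,w_n$ and a closed convex set $X$, the constrained Weber problem is

$$\min_{x\in X}\ C(x)=\sum_{i=1}^n w_i|x-a_i|, \tag{1.1}$$

where $|\cdot|$ is the Euclidean norm. Location theory is mostly concerned with $d=2$. We allow any $d\ge2$ and denote the solution by $x^*$.

Jiang and Chen [9] solved (1.1) by a projection-type method which, unlike Weiszfeld's procedure, remains defined when an iterate meets a customer. They tested it on random customers and made two observations. The number of iterations grows slowly with $n$, and raising the slack factor $\alpha$ from $1$ to $1.6$ saves about a third of the iterations.

However, the existing theory accounts for neither observation. Worst-case bounds ignore the distribution of the customers, while local linear rates do not say when the linear phase begins. So we ask: *how many iterations does the method make on a random Weber problem?*

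In this paper we answer this question under Assumption 1 of Section 3. Its main requirements are that the data are independent and bounded, that the minimizer $m$ of the expected cost is interior to $X$, and that the customers have a bounded density $f$ which is continuous and positive at $m$. Let $\tilde x^k$ be the facility after $k$ steps, and let $N$ be the number of iterations under the stopping rule of [9] with tolerance $\varepsilon$. In the plane, with weights independent of locations, the results as $n\to\infty$ are as follows.

1. For all $k$ and all bounded initial points, $|\tilde x^k-x^*|=O(k^{-2})$ and the relative error in cost is $O(k^{-4})$, with constants bounded in probability. For $1\ll k\ll\sqrt n$, the vector $k^2(\tilde x^k-x^*)$ tends in probability to a deterministic vector $\kappa$ that depends on the starting rule (Theorems 1 and 2).

2. If $\varepsilon\to0$, $n\varepsilon^2\to\infty$ and $\kappa\ne0$, then $N\sim(2\|\kappa\|_\infty n/(\alpha\varepsilon))^{1/3}$ in probability (Theorem 3). We prove $\kappa\neq0$ for a class of warm starts, so the exponents in item 1 are sharp.

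3. If $n\varepsilon^2\to0$ and the start is nondegenerate, as it is for uniformly random initial multipliers, then
$$\mathbb P\left\{\frac{\alpha N}{\sqrt n\,\log(1/(\varepsilon\sqrt n))}\le t\right\}\to\exp\left(-\frac{\pi f(m)\,\mathbb Ew^2}{t^2}\right),\qquad t>0. \tag{1.2}$$
On the same problem, the ratio of the numbers of iterations with slack factors $\alpha$ and $1$ tends to $1/\alpha$ (Theorem 4).

The mechanism is simple. A customer of weight $w$ at a small distance $r$ from $x^*$ needs about $w/(\alpha r)$ steps to adjust its multiplier. After $k$ steps a fraction of order $k^{-2}$ of the customers have not finished, and they displace the facility by an amount of that order. When $k$ reaches $\sqrt n$ only a few are left, and the last of them decides when the method stops.

Section 2 recalls the method and earlier work. Section 3 describes the random problems, and Section 4 contains preliminary estimates. The uniform rate is proved in Section 5 and the limit laws in Section 6. Section 7 compares (1.2) with the experiments in [9], and Section 8 concludes.

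## 2. The Projection-type Method and Some Existing Results

### 2.1 The method

Let $B_w$ be the closed ball of radius $w$ about the origin, and let $P_w$ and $P_X$ be the projections onto $B_w$ and $X$. Fix $\alpha\in(0,2)$ and $u^0=(x^0,z_1^0,\dots,z_n^0)$ with $x^0\in X$ and $z_i^0\in B_{w_i}$. The method computes $\tilde u^k=(\tilde x^k,\tilde z_1^k,\dots,\tilde z_n^k)$ and $u^{k+1}$ by

$$\tilde z_i^k=P_{w_i}(z_i^k+x^k-a_i),\qquad \tilde x^k=P_X\Big[x^k-\frac1n\sum_i(2\tilde z_i^k-z_i^k)\Big],\qquad u^{k+1}=u^k+\alpha(\tilde u^k-u^k). \tag{2.1}$$

The residual $e(\tilde u^k)$ has the blocks

$$e_0=\tilde x^k-P_X\Big[\tilde x^k-\sum_i\tilde z_i^k\Big],\qquad e_i=\tilde z_i^k-P_{w_i}(\tilde z_i^k+\tilde x^k-a_i),\quad 1\le i\le n.$$

With the stopping rule used in the experiments of [9], the number of iterations is

$$N=\min\{k:\ \|e(\tilde u^k)\|_\infty<\varepsilon\}. \tag{2.2}$$

### 2.2 Existing results

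Put $s_i^k=z_i^k+x^k-a_i$ and $s^k=(s_1^k,\dots,s_n^k)$. Then $s^{k+1}=s^k+\alpha(\mathcal Ts^k-s^k)$, where $(\mathcal Ts^k)_i=\tilde z_i^k+\tilde x^k-a_i$. Here $\mathcal T$ is the Douglas–Rachford operator for the function $\sum_iw_i|s_i|$ and the set $\{(x-a_1,\dots,x-a_n):x\in X\}$. It is firmly nonexpansive, which gives the following standard bounds.

**Proposition 1.** [4, 7] *For every fixed point $s^*$ of $\mathcal T$,*

$$|\mathcal Ts^k-s^*|\le|s^0-s^*|,\qquad |\mathcal Ts^k-s^k|^2\le\frac{|s^0-s^*|^2}{\alpha(2-\alpha)(k+1)}.$$

A related primal-dual method for Weber problems appears in [8]. For general nonsmooth problems, the last Douglas–Rachford iterate has objective error $o(k^{-1/2})$, and this exponent is optimal [4]. Recent sharp worst-case results include [2] for residuals and [12] for problems with a smooth term. On a fixed nondegenerate problem, eventual linear convergence and the effect of relaxation are studied in [6, 11].

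Average-case results are known for other iterations. Deift and Trogdon [5] obtained the limit law of the halting time of the Toda algorithm from an extreme spectral gap, and Theorem 4 follows that idea. Paquette et al. [14] treat gradient methods on random least squares problems. Xiong [16] gives high-probability upper bounds for a restarted primal-dual method on random linear programs. We know of no earlier limit law for the number of Douglas–Rachford iterations on Weber problems. A power law caused by the memory of many particles occurs in the model of friction in [1].

## 3. Random Weber Problems

We call $\omega_i=(w_i,z_i^0)$ the *mark* of customer $i$. For $s\neq0$ we write $\Pi_s=I-ss^T/|s|^2$.

**Assumption 1.** The set $X$, the point $x^0$ and the factor $\alpha\in(0,2)$ are fixed. The triples $(a_i,w_i,z_i^0)$ are independent with a common law $\mu$, under which:

(a) $0<w\le\bar w$, $|z^0|\le w$, and $a$ has a bounded density $f$ with bounded support;

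(b) the minimizer $m$ of $\mathbb E\,w|x-a|$ over $R^d$ lies in the interior of $X$, and $f$ is continuous and positive at $m$;

(c) as $a\to m$, the conditional law of the mark given $a$ converges weakly to a law $\nu$ with $\nu\{w=0\}=0$.

Condition (c) is automatic when the mark is independent of the location. Since $d\ge2$, the point $m$ is unique, $\mathbb E|m-a|^{-1}$ is finite, and

$$H=\mathbb E\Big[\frac{w}{|m-a|}\,\Pi_{m-a}\Big]$$

is positive definite. Assumption 1 is in force throughout. We put

$$\ell=\lceil n^{1/d}\rceil,\qquad c_i=x^*-a_i,\qquad r_i=|c_i|.$$

**Proposition 2.** *Let $\sigma$ be the least eigenvalue of $\frac1n\sum_iw_i(a_i-\bar a)(a_i-\bar a)^T$, where $\bar a$ is the weighted centroid. On a ball of diameter $L$ containing the customers, $C/n$ is strongly convex with modulus $\sigma/L^3$.*

*Proof.* Let $u\perp u'$ be unit vectors. Away from the customers,

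$$u^T\nabla^2C(x)u=\sum_i\frac{w_i|\Pi_u(x-a_i)|^2}{|x-a_i|^3}\ge L^{-3}\sum_iw_i\langle u',x-a_i\rangle^2\ge\frac{n\sigma}{L^3}.$$

Every segment is a limit of segments that avoid the customers, and the claim follows. □

The next lemma contains all the probability that we need. Let $\mathcal P$ be a Poisson process of points $(c,\omega)$ with intensity $f(m)\,dc\otimes\nu$.

**Lemma 1.** *Fix a sequence $\bar k_n=o(\ell)$. Every sequence $n\to\infty$ has a subsequence along which the random problems and $\mathcal P$ can be realized on one probability space so that, almost surely:*

*(R1) the empirical law of the triples converges weakly to $\mu$, and $x^*\to m$;*

*(R2) there is $M_0<\infty$ such that $\#\{i:r_i\le r\}\le M_0nr^d$ for all $r\ge0$ and all large $n$;*

*(R3) $\frac{k^d}{n}\sum_i\delta_{(kc_i,\omega_i)}\to f(m)\,dc\otimes\nu$ vaguely, for every sequence $k\to\infty$ with $k\le\bar k_n$;*

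*(R4) $\sum_i\delta_{(\ell c_i,\omega_i)}\to\mathcal P$ vaguely.*

*Proof.* The number $\sigma$ in Proposition 2 has a positive limit, and $\nabla C(m)/n$ is an average of independent, bounded, centered vectors. Hence the unconstrained minimizer is within $O_P(n^{-1/2})$ of $m$. It equals $x^*$ with probability tending to one. This and the law of large numbers give (R1) in probability.

Let $\hat x$ be the unconstrained Weber point of the customers outside the ball of radius $\ell^{-1}\log n$ about $m$. The ball contains $O_P(\log^dn)$ customers. Deleting them changes $C/n$ by a function with Lipschitz constant $O_P(n^{-1}\log^dn)$, so strong convexity gives $\ell|\hat x-x^*|\to0$ in probability. In particular $\ell|\hat x-m|=O_P(1)$.

Condition on the customers outside the ball. Then $\hat x$ is fixed, and the remaining customers are independent, with law $\mu$ conditioned on the ball. Their number is $1+o_P(1)$ times its expectation. By (b) and (c), their points $(\ell(\hat x-a_i),\omega_i)$ form a binomial process whose mean measure tends to $f(m)\,dc\otimes\nu$. The points of the outside customers escape to infinity. The Poisson limit theorem gives (R4) in distribution.

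For the empirical distribution function $F_n$ of a continuous law $F$, Daniels [3] showed that $\mathbb P\{\sup F_n/F\ge t\}\le1/t$. Apply this to $|a_i-m|$. Since $f$ is bounded,

$$\#\{i:r_i\le r\}\le O_P(1)\,n\,(r+|x^*-m|)^d\qquad\text{for all }r.$$

By (R4), $|x^*-m|/\min_ir_i=O_P(1)$. So the best constant in (R2) is bounded in probability.

Let $\varphi$ be continuous with compact support. The sum $\frac{k^d}n\sum_i\varphi(k(m-a_i),\omega_i)$ has variance $O(k^d/n)$, and its mean tends to $f(m)\iint\varphi\,dc\,d\nu$ as $k\to\infty$. The variances, added over the powers of two $k\le\bar k_n$, tend to zero. Thus the largest deviation from the mean over these $k$ tends to zero in probability.

Take a countable dense family of such $\varphi$. Pass to a subsequence along which all the quantities above converge jointly in law, and apply Skorokhod's representation theorem [10]. This gives (R1), (R2) and (R4). It also gives (R3) for powers of two, because $k|x^*-m|\to0$. Any other $k$ is a power of two times a factor in $[1,2)$, and we may assume that this factor converges. □

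From now on we fix an outcome with the properties (R1)–(R4) and take $n$ large. By the subsequence principle, limits and bounds proved for almost all such outcomes give limits in probability or in distribution, and bounds in probability, for the original problems.

Constants in $\lesssim$ and $O(\cdot)$ may depend on the outcome, but not on $n$, the customer or the step. From (R2) and integration by parts,

$$\frac1n\sum_ir_i^pe^{-tr_i}\lesssim t^{-d-p}\quad(p=0,1;\ t>0),\qquad \frac1n\sum_{r_i\le\delta}\frac1{r_i}\lesssim\delta^{d-1},\qquad \min_ir_i\gtrsim\frac1\ell. \tag{3.1}$$

## 4. Preliminaries for the Convergence Analysis

In Sections 4 and 5 the initial point is arbitrary and may vary with $n$, subject only to a fixed bound on $|x^0|$. All constants there are uniform in the initial point.

The solution $x^*$ is interior to $X$ and is not a customer. Put $z_i^*=w_ic_i/r_i$ and $s_i^*=z_i^*+c_i$. Then $\sum_iz_i^*=0$ and $\mathcal Ts^*=s^*$. Let $\Delta$ denote the forward difference in $k$, and write

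$$\xi^k=\tilde x^k-x^*,\qquad g^k=\frac1n\sum_i\tilde z_i^k,\qquad q_i^k=s_i^k-\tilde z_i^k,\qquad \Phi_w=(1-\alpha)I+\alpha P_w.$$

By (2.1), $\tilde z_i^k=P_{w_i}s_i^k$ and

$$s_i^{k+1}=\Phi_{w_i}(s_i^k)+\alpha(c_i+\xi^k),\qquad\text{that is,}\qquad \Delta s_i^k=\alpha(c_i+\xi^k-q_i^k). \tag{4.1}$$

Since projections are nonexpansive,

$$|e_0|\le n|g^k|,\qquad |e_i|\le|\Delta s_i^k|/\alpha. \tag{4.2}$$

**Lemma 2.** *The vectors $\tilde x^k$ and $s_i^k$ are uniformly bounded, and $|\xi^k|\lesssim k^{-1/4}$. There is $k_0$, independent of $n$, such that*

$$g^{k+1}=(1-\alpha/2)\,g^k-\tfrac12\Delta\xi^k,\qquad k\ge k_0. \tag{4.3}$$

*Proof.* We have $|s^0-s^*|\lesssim\sqrt n$, so Proposition 1 bounds $\tilde x^k$. Then (4.1) gives $|s_i^{k+1}|\le|1-\alpha||s_i^k|+O(1)$, which bounds $s_i^k$.

Put $\rho_i=-\Delta s_i^k/\alpha$. By Proposition 1, $\sum_i|\rho_i|\lesssim nk^{-1/2}$. From $q_i^k=\tilde x^k-a_i+\rho_i$ and $\langle\tilde z_i^k,q_i^k\rangle=w_i|q_i^k|$ we get

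$$w_i|\tilde x^k-a_i|\le\langle\tilde z_i^k,c_i+\xi^k\rangle+2\bar w|\rho_i|.$$

By (2.1), $\sum_i(\rho_i-\tilde z_i^k)$ is an outer normal to $X$ at $\tilde x^k$, so $\sum_i\langle\tilde z_i^k,\xi^k\rangle\le\sum_i\langle\rho_i,\xi^k\rangle$. Summing over $i$ yields $C(\tilde x^k)-C(x^*)\lesssim nk^{-1/2}$. Proposition 2 now gives the bound on $\xi^k$.

Hence $\tilde x^k$ is interior to $X$ for $k\ge k_0$. With $y^k=x^k+\frac1n\sum_iz_i^k$, we then have $\tilde x^k=y^k-2g^k$ and $y^{k+1}=y^k-\alpha g^k$. Eliminating $y^k$ gives (4.3). □

We compare the iteration both with the solution and with its own next step.

**Definition 1.** *A deviation $(\chi^k,\sigma_i^k,\pi_i^k)$ is one of the two families*

$$\text{(I)}\ \ (\xi^k,\ s_i^k-s_i^*,\ \tilde z_i^k-z_i^*),\qquad\qquad\text{(II)}\ \ (\Delta\xi^k,\ \Delta s_i^k,\ \Delta\tilde z_i^k).$$

Put $\bar\pi^k=\frac1n\sum_i\pi_i^k$. Both types satisfy $|\pi_i^k|\le|\sigma_i^k|$ and, for $k\ge k_0$,

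$$\sigma_i^{k+1}=(1-\alpha)\sigma_i^k+\alpha\pi_i^k+\alpha\chi^k,\qquad 2\bar\pi^{k+1}-(2-\alpha)\bar\pi^k+\Delta\chi^k=0. \tag{4.4}$$

**Lemma 3.** *There is $\beta>0$ such that the deviation of type I satisfies*

$$|\sigma_i^k|\lesssim e^{-\beta r_i(k-l)}|\sigma_i^l|+\min\{k-l,\ 1/r_i\}\,\sup_{j\ge l}|\chi^j|,\qquad k\ge l. \tag{4.5}$$

*If $\sum_k|\xi^k|\lesssim1$, then the deviation of type II also satisfies (4.5).*

*Proof.* Write $s=p+q$ and $s'=p'+q'$, where $p=P_ws$ and $p'=P_ws'$. Then $\langle p-p',q\rangle\ge0$. If $q'\ne0$, then $|p|\le|p'|=w$, so $|p-p'|^2\le2\langle p'-p,p'\rangle$. In all cases it follows that

$$\langle p-p',q-q'\rangle\ge\frac{|q'|}{2\bar w}|p-p'|^2.$$

We also have the identity

$$|\Phi_ws-\Phi_ws'|^2=|s-s'|^2-\alpha(2-\alpha)|q-q'|^2-2\alpha\langle p-p',q-q'\rangle.$$

Therefore, for $s'$ in a bounded set and a suitable $\beta>0$,

$$|\Phi_ws-\Phi_ws'|\le e^{-\beta|q'|}|s-s'|. \tag{4.6}$$

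For type I take $s'=s_i^*$, so that $q'=c_i$. Then $|\sigma_i^{k+1}|\le e^{-\beta r_i}|\sigma_i^k|+\alpha|\chi^k|$, which gives (4.5).

For type II take $s'=s_i^k$. Then $|\sigma_i^{k+1}|\le e^{-\beta|q_i^k|}|\sigma_i^k|+\alpha|\chi^k|$. Summing (4.1) shows that $\sum_{j=l}^{k-1}|q_i^j|\ge(k-l)r_i-O(1)$ for all $l\le k$, and (4.5) follows again. □

The next lemma will exclude early stopping.

**Lemma 4.** *If $\delta=\|e(\tilde u^k)\|_\infty$ is below a fixed positive constant, then $|\tilde z_i^k-z_i^*|\lesssim\delta/r_i$ for all $i$.*

*Proof.* Put $x'=\tilde x^k-e_0$, $z_i'=\tilde z_i^k-e_i$ and $a_i'=a_i-e_i-e_0$. By the definition of the residual, $z_i'$ is a subgradient of $w_i|\cdot-a_i'|$ at $x'$, and $e_0-ng^k$ is an outer normal to $X$ at $x'$. Hence $x'$ minimizes over $X$ a function

$$\psi(x)=\frac1n\sum_iw_i|x-a_i'|+\langle p,x\rangle,\qquad |p|\lesssim\delta.$$

A subgradient of $|\cdot|$ at any point $y$ differs from $c_i/r_i$ by at most $2|y-c_i|/r_i$. By (3.1), the subgradients of $\psi$ at $x^*$ are therefore $O(\delta)$. Proposition 2, applied to the $a_i'$, gives $|x'-x^*|\lesssim\delta$. Thus $x'-a_i'=c_i+O(\delta)$, and the same subgradient estimate gives $|z_i'-z_i^*|\lesssim\delta/r_i$. □

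## 5. A Rate of Convergence Uniform in the Number of Customers

The main tool says that the facility responds to a slowly varying force from the nearest customers as it would in equilibrium.

**Lemma 5.** *Consider a deviation satisfying (4.5). Let $n$, $l$ and $k-l$ tend to infinity. Let $\varrho=\varrho_n>0$, and let $\mathcal I=\mathcal I_n$ be a set of customers, possibly empty, whose distances $r_i$ tend to zero uniformly. Suppose that*

$$\sup_{j\ge l}|\chi^j|=O(\varrho),\qquad \frac1n\sum_{i\notin\mathcal I}e^{-\beta r_i(k-l)/2}|\sigma_i^l|=o(\varrho),\qquad \frac1{n\varrho}\sum_{i\in\mathcal I}\pi_i^{k+j}\to h \tag{5.1}$$

*for every fixed $j\in\mathbb Z$, with $h$ independent of $j$. Then $\chi^{k+j}/\varrho\to-H^{-1}h$ for every fixed $j$.*

*Proof.* Pass to a subsequence along which $\chi^{k+j}/\varrho\to\chi_\infty^j$ for all $j\in\mathbb Z$. The limit sequence is bounded, and it suffices to identify it.

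The derivatives of $P_{w_i}$ and $\Phi_{w_i}$ at $s_i^*$ are

$$D_i=\frac{w_i}{w_i+r_i}\Pi_{c_i},\qquad G_i=(1-\alpha)I+\alpha D_i.$$

By (4.6), $\|G_i\|\le e^{-\beta r_i}$. Define random matrices $D$ and $G$ in the same way from $w$ and $m-a$, and put $K_t=\alpha\,\mathbb E[DG^{t-1}]$ for $t\ge1$. Then

$$\sum_t\|K_t\|\lesssim\mathbb E|m-a|^{-1}<\infty,\qquad \sum_tK_t=\mathbb E[D(I-D)^{-1}]=H.$$

We claim that

$$\bar\pi^{k+j}/\varrho\to h+\sum_{t\ge1}K_t\chi_\infty^{j-t}. \tag{5.2}$$

The customers in $\mathcal I$ contribute $h$ in the limit. Fix $\delta>0$. By (4.5), (5.1) and (3.1), the other customers with $r_i\le\delta$ contribute $O(\delta^{d-1})+o(1)$.

For the customers with $r_i>\delta$, the same estimates give $\limsup\frac1{n\varrho}\sum_{r_i>\delta}|\sigma_i^{k+j}|\lesssim1$, with a constant independent of $j$. By Lemma 2 and (4.5) for type I, $s_i^{k+j}-s_i^*\to0$ uniformly over these customers. Hence $\pi_i^{k+j}=(D_i+o(1))\sigma_i^{k+j}$ uniformly. Iterating (4.4) a fixed number $J$ of times gives

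$$\pi_i^{k+j}=\alpha\sum_{t=1}^JD_iG_i^{t-1}\chi^{k+j-t}+D_iG_i^J\sigma_i^{k+j-J}+o(1)\sum_{t=0}^J|\sigma_i^{k+j-t}|.$$

Sum over these customers and divide by $n\varrho$. Letting $n\to\infty$ with (R1), then $J\to\infty$, and then $\delta\to0$ proves (5.2).

Put $y^j=\chi_\infty^j+H^{-1}h$. The right side of (5.2) equals $\sum_tK_ty^{j-t}$. By the second equation in (4.4), the bounded sequence $y$ is annihilated by convolution with a summable matrix sequence whose symbol is

$$L(\lambda)=(1-\lambda)I+(2-(2-\alpha)\lambda)\sum_{t\ge1}K_t\lambda^t,\qquad|\lambda|=1.$$

We show that $L(\lambda)$ is invertible. First, $L(1)=\alpha H$. For $\lambda\ne1$ put

$$\tau=\frac{\alpha\lambda}{2-(2-\alpha)\lambda},\qquad Q=2D-I.$$

Then $|\tau|<1$, and $Q$ is symmetric with spectrum in $[-1,1]$. Summing the geometric series gives $\sum_tK_t\lambda^t=\mathbb E[\tau(I+Q)(I-\tau Q)^{-1}]$. Consequently

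$$\frac{L(\lambda)}{2-(2-\alpha)\lambda}=\frac{1-\tau}2I+\mathbb E[\tau(I+Q)(I-\tau Q)^{-1}]=\frac{1+\tau}2\,\mathbb E[(I+\tau Q)(I-\tau Q)^{-1}].$$

The last expectation has a positive definite Hermitian part, so it is invertible.

Wiener's lemma [15] states that the reciprocal of a nowhere vanishing, absolutely convergent Fourier series is again absolutely convergent. Applied to $\det L$, it shows that our convolution has a summable inverse. Hence $y=0$. □

**Corollary 1.** *Consider a deviation satisfying (4.5). For every $\eta>0$ there is $M$ such that*

$$|\chi^k|\le\eta\sup_{j\ge l}|\chi^j|+\frac Mn\sum_ie^{-\beta r_i(k-l)/2}|\sigma_i^l|\qquad\text{whenever } n,\ l,\ k-l\ge M. \tag{5.3}$$

*Proof.* Otherwise choose counterexamples with $M\to\infty$. They satisfy (5.1) with $\varrho=\sup_{j\ge l}|\chi^j|$, $\mathcal I=\emptyset$ and $h=0$. They also satisfy $|\chi^k|>\eta\varrho$, which contradicts Lemma 5. □

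**Theorem 1.** *Under Assumption 1 there are random variables $M_n$, bounded in probability as $n\to\infty$, such that for all $k\ge1$,*

$$|\tilde x^k-x^*|\le\frac{M_n}{k^{d}}\exp\Big(-\frac{k}{M_nn^{1/d}}\Big),\qquad \frac{C(\tilde x^k)}{C(x^*)}-1\le\frac{M_n}{k^{2d}}\exp\Big(-\frac{k}{M_nn^{1/d}}\Big).$$

*These bounds hold simultaneously for all initial points with $x^0$ in a given bounded set.*

*Proof.* Apply (5.3) to type I with $l=\lceil k/2\rceil$ and $\eta=2^{-d-2}$. By (3.1), for $k$ larger than a constant,

$$\sup_{j\ge k}|\xi^j|\le2^{-d-2}\sup_{j\ge l}|\xi^j|+O(k^{-d}).$$

Induction gives $|\xi^k|\lesssim k^{-d}$. This is summable, so (4.5) and (5.3) now hold for type II as well.

Since $|q_i^k|$ is the distance from $s_i^k$ to $B_{w_i}$, (4.1) gives $|q_i^{k+1}|\le|1-\alpha||q_i^k|+\alpha(r_i+|\xi^k|)$. Therefore

$$|q_i^k|+|\Delta s_i^k|\lesssim r_i+k^{-d}. \tag{5.4}$$

Apply (5.3) to type II with the same $l$ and $\eta$. By (5.4) and (3.1), its last term is $O(k^{-d-1})$. The same induction, followed by (4.3) and (4.5), gives

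$$|\Delta\xi^k|+|g^k|\lesssim k^{-d-1},\qquad |\Delta s_i^k|\lesssim r_ie^{-\beta r_ik/2}+k^{-d}\lesssim k^{-1}. \tag{5.5}$$

It remains to obtain the exponential factor for $k\ge\ell$. Put

$$S_k=\max_i|\Delta s_i^k|,\qquad U_k=n\sup_{j\ge k}|g^j|.$$

By (5.5), $S_\ell+U_\ell\lesssim1/\ell$. For every $\eta>0$ there is $M_\eta$ such that, for large $n$ and all $l\ge\ell$,

$$\sup_{j\ge l}|\Delta\xi^j|\le4U_l/n,\qquad U_{l+\ell}\le\eta U_l+M_\eta S_l. \tag{5.6}$$

The first inequality follows from (4.3). For the second, let $l'=l+\lfloor\ell/2\rfloor$. Then (4.3) gives

$$U_{l+\ell}\le(1-\alpha/2)^{\ell/2}U_l+\frac n\alpha\sup_{j\ge l'}|\Delta\xi^j|.$$

Bound the supremum by (5.3), with $\alpha\eta/8$ in place of $\eta$. The last term of (5.3) is at most a constant times $S_l/n$ by (3.1), and (5.6) follows.

By (4.5), (3.1) and (5.6), there is a fixed integer $T$ with $S_{l+T\ell}\le S_l/4+O(\ell/n)U_l$. Take $\eta=1/4$ in (5.6). Since $\ell/n\to0$, the quantity $S_l+U_l/(4M_\eta)$ is at least halved every $T\ell$ steps. Hence $U_k\lesssim\ell^{-1}2^{-k/(T\ell)}$ for $k\ge\ell$, and

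$$|\xi^k|\le\sum_{j\ge k}|\Delta\xi^j|\lesssim n^{-1}2^{-k/(T\ell)}\lesssim k^{-d}e^{-k/(2T\ell)}.$$

Finally, $|c_i+\xi|\le r_i+\langle c_i,\xi\rangle/r_i+|\xi|^2/(2r_i)$. Together with $\sum_iz_i^*=0$, (3.1) and Proposition 2, this gives

$$C(\tilde x^k)-C(x^*)\asymp n|\xi^k|^2. \tag{5.7}$$

As $C(x^*)\asymp n$, the second bound follows from the first. □

## 6. Limit Laws

We return to the initial point specified in Assumption 1.

### 6.1 A customer near the solution

The *population iteration* is (2.1) with the average over customers replaced by expectation under $\mu$. Its multipliers are continuous functions of $(a,w,z^0)$. Let $m+\bar\xi^k$ be its facility $\tilde x^k$. Induction and (R1) show that $\xi^k\to\bar\xi^k$ for every fixed $k$. Hence $|\bar\xi^k|\lesssim k^{-d}$.

A test customer placed at $m$ with mark $\omega=(w,z)$ follows

$$\bar s^0=z+x^0-m,\qquad \bar s^{k+1}=\Phi_w(\bar s^k)+\alpha\bar\xi^k. \tag{6.1}$$

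The proof of (5.4), with $r_i=0$, shows that $\bar s^k$ converges to a point $\zeta(\omega)\in B_w$. This point is what a very near customer retains from the first steps of the method.

For $c\ne0$, let $Z(t)=Z(t;c,w,\zeta)$ be the solution of

$$\dot Z\in c-\mathcal N_{B_w}(Z),\qquad Z(0)=\zeta, \tag{6.2}$$

where $\mathcal N$ is the normal cone. This is a case of Moreau's sweeping process [13], and the solution is unique by monotonicity.

The path moves with velocity $c$ until $t_0=\max\{t:|\zeta+tc|\le w\}$. Afterwards it slides on the sphere with $\dot Z=\Pi_Zc$. Its angle $\vartheta$ with $c$ then satisfies

$$\vartheta(t_0)\le\frac\pi2,\qquad \tan\frac{\vartheta(t)}2=e^{-(t-t_0)|c|/w}\tan\frac{\vartheta(t_0)}2. \tag{6.3}$$

**Lemma 6.** *Let $L\to\infty$ with $n$. Let $i=i(n)$ satisfy $Lc_i\to c\ne0$ and $\omega_i\to\omega=(w,z)$, where $w>0$. Put $Z(t)=Z(t;c,w,\zeta(\omega))$. If $j\to\infty$ and $j/L\to t\in[0,\infty)$, then $s_i^j$ and $\tilde z_i^j$ tend to $Z(\alpha t)$. If moreover $t>0$ and $\alpha t\ne t_0$, then $L\Delta\tilde z_i^j\to\alpha\dot Z(\alpha t)$.*

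*Proof.* For fixed $J$ we have $s_i^J\to\bar s^J$. Choose $J\to\infty$ so slowly that $s_i^J\to\zeta(\omega)$, $J\le j$ and $J=o(L)$. By (5.4), every subsequence of the paths $t'\mapsto s_i^{J+\lfloor t'L\rfloor}$ has a locally uniform limit point. Any such limit $Y$ is Lipschitz, lies in $B_w$ and starts at $\zeta(\omega)$.

For $p$ in the interior of $B_w$ and large $n$, we have $\langle q_i^k,s_i^k-p\rangle\ge0$. Hence

$$|s_i^{k+1}-p|^2-|s_i^k-p|^2\le2\alpha\langle c_i+\xi^k,s_i^k-p\rangle+|\Delta s_i^k|^2.$$

Sum over any $O(L)$ consecutive steps after $J$. The terms containing $\xi^k$ and $|\Delta s_i^k|^2$ contribute $o(1)$. In the limit, $\langle\dot Y-\alpha c,Y-p\rangle\le0$ almost everywhere. Thus $Y(t')=Z(\alpha t')$. Since $q_i^j\to0$, the first claim follows.

Now let $t>0$, so that $L\xi^j\to0$. If $\alpha t<t_0$, then $Z(\alpha t)$ is interior to $B_w$. Hence $q_i^j=q_i^{j+1}=0$ for large $n$, and (4.1) gives the second claim.

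If $\alpha t>t_0$, put $b=\langle c,Z(\alpha t)\rangle/w>0$ and $v^k=L(|s_i^k|-w_i)$. Fix a small $\delta>0$. For $j-\delta L\le k\le j$ and large $n$, we have $v^k=o(L)$ and, by (4.1),

$$v^{k+1}=v^k-\alpha\max\{v^k,0\}+\alpha b+O(\delta).$$

Considering the two signs of $v^k$ gives

$$|v^{k+1}-b|\le|v^k-b|-\min\{\alpha,2-\alpha\}\min\{|v^k-b|,\,b\}+O(\delta).$$

Within $o(L)$ steps, $|v^k-b|$ falls to $O(\delta)$ and then stays there. As $\delta$ is arbitrary, $v^j$ and $v^{j+1}$ tend to $b$. So $Lq_i^j$ and $Lq_i^{j+1}$ both tend to $bZ(\alpha t)/w$. Now (4.1) gives $L\Delta\tilde z_i^j=L\Delta s_i^j-L\Delta q_i^j\to\alpha\Pi_{Z(\alpha t)}c$. □

### 6.2 The facility

Define

$$F(c,\omega)=Z(1;c,w,\zeta(\omega))-\frac{wc}{|c|},\qquad \kappa=-\frac{f(m)}{\alpha^d}\,H^{-1}\iint F(c,\omega)\,dc\,d\nu(\omega). \tag{6.4}$$

Note that $Z(t;c,w,\zeta)=Z(1;tc,w,\zeta)$. Let $\dot F(c,\omega)$ be the derivative of $F(tc,\omega)$ at $t=1$, which exists for almost all $c$. By (6.3), $|F|+|\dot F|\lesssim e^{-|c|/(2\bar w)}$. Differentiating $\int F(tc,\omega)\,dc=t^{-d}\int F(c,\omega)\,dc$ gives

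$$\int\dot F\,dc=-d\int F\,dc. \tag{6.5}$$

**Theorem 2.** *Let Assumption 1 hold, and let $n\to\infty$.*

*(a) If $k\to\infty$ and $k=o(n^{1/d})$, then, in probability,*

$$k^d(\tilde x^k-x^*)\to\kappa,\qquad k^{d+1}g^k\to d\kappa/\alpha. \tag{6.6}$$

*(b) If $k/n^{1/d}\to t\in(0,\infty)$, then, in distribution,*

$$n(\tilde x^k-x^*)\to-H^{-1}\sum_{(c,\omega)\in\mathcal P}F(\alpha tc,\omega).$$

*Proof.* (a) We prove (6.6) on the fixed outcome for every sequence $k\to\infty$ with $k\le\bar k_n$. The vectors $\tilde z_i^{k+j}-z_i^*$ are bounded. By Lemma 6 with $L=k$, (R3) and the extended continuous mapping theorem [10], for fixed $R$ and $j$,

$$\frac{k^d}n\sum_{kr_i\le R}(\tilde z_i^{k+j}-z_i^*)\to f(m)\iint_{|c|\le R}F(\alpha c,\omega)\,dc\,d\nu.$$

Let $R\to\infty$ slowly enough that $R=o(k)$ and the left side tends to $-H\kappa$ for every fixed $j$. Apply Lemma 5 to type I with

$$l=\lceil k/2\rceil,\qquad \varrho=k^{-d},\qquad \mathcal I=\{i:kr_i\le R\}.$$

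The first condition in (5.1) holds because $|\xi^j|\lesssim j^{-d}$. The sum in the second is $O(e^{-\beta R/8}k^{-d})$ by (3.1). Hence $k^d\xi^k\to\kappa$.

By (5.5), $k\Delta s_i^l$ and $k\Delta\tilde z_i^{k+j}$ are bounded. The set of $(c,\omega)$ with $t_0=\alpha$ is null. So the same argument applies to type II, with $\varrho=k^{-d-1}$ and with $\dot F$ in place of $F$. By (6.5) it gives $k^{d+1}\Delta\xi^{k+j}\to-d\kappa$ for every fixed $j$. Solving (4.3) from step $l$ and using dominated convergence gives the second limit.

(b) Repeat the argument for type I with $L=\ell$ and $\varrho=1/n$, using (R4) instead of (R3). The series converges absolutely almost surely, because $F$ is integrable. □

### 6.3 The number of iterations

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\kappa\ne0$. If $\varepsilon\to0$ and $n\varepsilon^d\to\infty$, then $N/N_*\to1$ in probability, where*

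$$N_*=\Big(\frac{d\,\|\kappa\|_\infty\,n}{\alpha\,\varepsilon}\Big)^{1/(d+1)}.$$

*Proof.* The hypotheses give $N_*=o(\ell)$ and $\varepsilon N_*\to\infty$. Take $\bar k_n=\lceil2N_*\rceil$.

Let $k=\lceil(1+\delta)N_*\rceil$ with $0<\delta<1$. By (6.6), $n\|g^k\|_\infty<\varepsilon$ for large $n$. Since $m$ is interior to $X$, we then have $e_0=ng^k$. By (4.2) and (5.5), $|e_i|\lesssim1/k=o(\varepsilon)$ for $i\ge1$. Thus $N\le k$.

Next we show that $N\to\infty$. Suppose that $N$ is constant along a subsequence. Choose $L\to\infty$ with $L\le\bar k_n$ and $L\varepsilon\to0$. By (R3) there are customers $i,i'$ with $Lc_i\to c\ne0$ and $Lc_{i'}\to-c$, whose marks tend to one point with $w>0$. Their multipliers at the fixed step $N$ have the same limit. By Lemma 4, however, these limits are $wc/|c|$ and $-wc/|c|$, a contradiction.

Hence (6.6) applies with $k=N$. At that step $\tilde x^N-e_0$ tends to $m$, so the projection defining $e_0$ is inactive and $e_0=ng^N$. The inequality $n\|g^N\|_\infty<\varepsilon$ gives $N\ge(1-o(1))N_*$. □

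**Theorem 4.** *Let Assumption 1 hold, and suppose that $\zeta(\omega)\ne0$ for $\nu$-almost all $\omega$. Put $\gamma=\min_i|x^*-a_i|/w_i$. If $n\to\infty$ and $n\varepsilon^d\to0$, then*

$$\frac{\alpha\gamma N}{\log(1/(\varepsilon n^{1/d}))}\to1\qquad\text{in probability.} \tag{6.7}$$

*Consequently, if $V_d$ is the volume of the unit ball, then for $t>0$,*

$$\mathbb P\left\{\frac{\alpha N}{n^{1/d}\log(1/(\varepsilon n^{1/d}))}\le t\right\}\to\exp\Big(-\frac{V_d\,f(m)}{t^d}\int w^d\,d\nu\Big). \tag{6.8}$$

*Proof.* *Step 1: the slowest customer.* Almost surely the two least values of $|c|/w$ over $\mathcal P$ satisfy $0<\Gamma_1<\Gamma_2$. Let $(c,\omega)$ attain $\Gamma_1$, and give the corresponding customer the index $1$. Since the weights are bounded, (R4) implies

$$\ell\gamma=\ell r_1/w_1\to\Gamma_1,\qquad \ell\min_{i\ne1}r_i/w_i\to\Gamma_2.$$

We have $\mathbb P\{\Gamma_1>y\}=\exp(-V_df(m)y^d\int w^dd\nu)$, so (6.8) follows from (6.7).

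The direction $c/|c|$ is uniform and independent of $\omega$. Therefore, almost surely,

$$\Pi_c\zeta(\omega)\ne0,\qquad P_w\bar s^k\ne wc/|c|\quad\text{for all }k. \tag{6.9}$$

Let $Z$ be the limiting path of customer 1, and put $\lambda_1=e^{-\alpha\Gamma_1}$ and $\lambda_2=e^{-\alpha\Gamma_2}$. By (6.9) and (6.3), $Z$ is injective, never reaches $wc/|c|$, and satisfies

$$\big|Z(\alpha T)-wc/|c|\big|\asymp\lambda_1^T\qquad(T\to\infty). \tag{6.10}$$

*Step 2: blocks of $\ell$ iterations.* Fix a small $\eta>0$. Below, $n$ is large depending on $\eta$, and the constants in $O(\eta)$ do not depend on $\eta$. By (5.5), (4.1) and (3.1), there is an integer $T_0$ such that

$$|\Delta s_i^k|\le\eta r_i,\qquad |q_i^k-c_i|\le\eta r_i\qquad\text{for all } i\text{ and all }k\ge T_0\ell.$$

So every point $s$ of the segment $[s_i^k,s_i^{k+1}]$ satisfies $\big||s|-w_i-r_i\big|\le2\eta r_i$. At such a point,

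$$\Phi_{w_i}'(s)=(1-\alpha)(I-\Pi_s)+\Big(1-\alpha\frac{|s|-w_i}{|s|}\Big)\Pi_s.$$

By (4.1), $\Delta s_i^{k+1}$ is the mean of this matrix over the segment, applied to $\Delta s_i^k$, plus $\alpha\Delta\xi^k$. For $i\ne1$ it follows that

$$|\Delta s_i^{k+1}|\le\big(1-(1-3\eta)\alpha\Gamma_2/\ell\big)|\Delta s_i^k|+\alpha|\Delta\xi^k|. \tag{6.11}$$

Let $A_k$ and $A_k'$ be the lengths of the components of $\Delta s_1^k$ perpendicular and parallel to $s_1^k$. For customer 1, the matrix $\Pi_s$ varies by $O(\eta/\ell)$ along the segment. Hence

$$\begin{aligned}A_{k+1}&=(1-\alpha\Gamma_1/\ell)A_k+O(\eta|\Delta s_1^k|/\ell+|\Delta\xi^k|),\\ A_{k+1}'&=|1-\alpha|A_k'+O(\eta|\Delta s_1^k|/\ell+|\Delta\xi^k|).\end{aligned} \tag{6.12}$$

With $U_k$ and $M_\eta$ as in (5.6), put

$$E_k=\max\Big\{A_k',\ \max_{i\ne1}|\Delta s_i^k|,\ \frac{\eta}{M_\eta}U_k\Big\},\qquad W_k=\max\{A_k,E_k\}.$$

Let $l\ge T_0\ell$ and $l\le k\le l+\ell$. Since $\ell/n\to0$, (5.6) gives $\ell\sup_{j\ge l}|\Delta\xi^j|\le\eta W_l$. As $\Phi_w$ is nonexpansive, $S_k\le3W_l$. Iterating (6.11) and (6.12), and using (5.6) for $U_{l+\ell}$, we obtain

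$$A_k=(1-\alpha\Gamma_1/\ell)^{k-l}A_l+O(\eta W_l),\qquad E_{l+\ell}\le\lambda_2E_l+O(\eta W_l). \tag{6.13}$$

Take $\eta$ small compared with $\lambda_1-\lambda_2$. If $A_l\ge E_l$, then (6.13) gives

$$A_{l+\ell}=(\lambda_1+O(\eta))A_l\ge E_{l+\ell}. \tag{6.14}$$

*Step 3: customer 1 becomes dominant.* We claim that there is an integer $T_1\ge T_0$ with $A_{T_1\ell}\ge E_{T_1\ell}$ for all large $n$. Otherwise, by (6.14), there is a subsequence along which $A_{T\ell}<E_{T\ell}$ eventually holds for each fixed $T\ge T_0$. Then (6.13) and (5.5) give

$$|s_1^{(T+1)\ell}-s_1^{T\ell}|\le3\ell W_{T\ell}\le M(\lambda_2+O(\eta))^T, \tag{6.15}$$

with $M$ independent of $n$ and $T$. By Lemma 6, the same bound holds for $|Z(\alpha(T+1))-Z(\alpha T)|$. Summing these increments contradicts (6.10). This proves the claim.

The first inequality of (6.15) also holds at $T=T_1$, and its left side has a positive limit. Together with (5.5), this gives $A_{T_1\ell}\asymp1/\ell$.

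*Step 4: the residual.* Let $T\ge T_1$ and $T\ell\le k\le(T+1)\ell$. By (4.2) and (6.14), $\|e(\tilde u^k)\|_\infty$ is at most a constant, depending on $\eta$, times $A_{T\ell}$.

For the lower bound, note that $\tilde z_1^k$ and $q_1^k$ are parallel to $s_1^k$. The projection in the definition of $e_1$ multiplies its argument by $1+o(1)$. Thus, by (4.1) and (6.13),

$$|e_1|\ge|\Pi_{s_1^k}e_1|=(1+o(1))\,|\Pi_{s_1^k}(c_1+\xi^k)|=(1+o(1))A_k/\alpha\gtrsim A_{T\ell}.$$

Combining both bounds with (6.14), we obtain, uniformly for all $k\ge T_1\ell$,

$$\log\big(\ell\|e(\tilde u^k)\|_\infty\big)=-(\alpha\Gamma_1+O(\eta))\,k/\ell+O_\eta(1). \tag{6.16}$$

It remains to exclude $N\le T_1\ell$ along a subsequence. In that case Lemma 4 gives $|\tilde z_1^N-z_1^*|\lesssim\varepsilon\ell\to0$, so $\tilde z_1^N\to wc/|c|$. Along a further subsequence, either $N$ is constant, or $N\to\infty$ and $N/\ell\to t<\infty$. The limit of $\tilde z_1^N$ is then $P_w\bar s^N$ or $Z(\alpha t)$, respectively. Neither equals $wc/|c|$, by Step 1.

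Hence $N>T_1\ell$. Since $\varepsilon\ell\to0$, (6.16) yields

$$\alpha\Gamma_1N/\ell=(1+O(\eta))\log(1/(\varepsilon\ell))$$

for large $n$. Letting $\eta\to0$ proves (6.7). □

### 6.4 The nondegeneracy conditions

**Proposition 3.** *Let Assumption 1 hold, with the weights independent of the locations.*

*(a) Suppose that, given $(a_i,w_i)$, the multiplier $z_i^0$ is uniform in $B_{w_i}$. Then $\zeta\ne0$ $\nu$-almost surely, for every $x^0$ and every $\alpha\in(0,2)$.*

*(b) Suppose that $z_i^0=w_i(x^0-a_i)/|x^0-a_i|$. Then $\kappa\ne0$ for all $x^0\ne m$ sufficiently close to $m$. If the weights are bounded away from zero, then also $\zeta\ne0$ $\nu$-almost surely for all $x^0\neq m$ sufficiently close to $m$.*

*Proof.* (a) If $\zeta(w,z)=0$, then $\bar s^k$ is eventually interior to $B_w$. So for some $k$ it equals $-\alpha\sum_{j\ge k}\bar\xi^j$, a point that does not depend on $z$. It suffices to show that, for fixed $w$ and $k$, the fibers of $z\mapsto\bar s^k$ are null. This map is a composition of translations and copies of $\Phi_w$.

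If $\alpha\ne1$, then $\Phi_w$ is a local diffeomorphism away from at most two spheres, so preimages of null sets are null. If $\alpha=1$, then $\Phi_w=P_w$. The preimage of a line consists of at most a segment and two rays. So the fibers lie in finitely many lines.

(b) Put $u=(x^0-m)/|x^0-m|$. Under $\nu$ we have $z=wu$. As $x^0\to m$, the initial point of the population iteration tends in $R^d\times L^2$ to its fixed point $(m,\,w(m-a)/|m-a|)$. Hence $\bar\xi^k\to0$ for each $k$. The bound $|\bar\xi^k|\lesssim k^{-d}$ is uniform in the initial point, so $\sum_k|\bar\xi^k|\to0$. Since $\Phi_w$ is nonexpansive and fixes $wu$,

$$|\zeta-wu|\le|x^0-m|+\alpha\sum_k|\bar\xi^k|\to0. \tag{6.17}$$

This proves the last assertion.

For $|p|\le1$ put $\Lambda(p)=\int(Z(1;c,1,p)-c/|c|)\,dc$. This function is continuous and commutes with rotations. Scaling gives $\int F\,dc=w^{d+1}\Lambda(\zeta/w)$. By (6.4), (6.17) and dominated convergence, it suffices to show that the constant $\langle\Lambda(u),u\rangle$ is positive.

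Write $Z_\pm=Z(1;c,1,\pm u)$. The substitution $c\to-c$ gives $2\Lambda(u)=\int(Z_+-Z_-)\,dc$. Decompose $u=b\hat c+u'$, where $\hat c=c/|c|$ and $u'\perp c$. The components of $Z_\pm$ perpendicular to $c$ are positive multiples of $\pm u'$. So $\langle Z_+-Z_-,u'\rangle>0$ for almost all $c$.

The component of a path along $c$ is nondecreasing in time, and it is unchanged if $u'$ is replaced by $-u'$ in the initial value. Moreover, the path from $-|b|\hat c+u'$ passes through $|b|\hat c+u'$. Hence $\langle Z_+-Z_-,b\hat c\rangle\ge0$. Adding the two inequalities and integrating gives $\langle\Lambda(u),u\rangle>0$. □

**Remark 1.** By Theorem 2(a), (5.7) and Proposition 3(b), the exponents $d$ and $2d$ in Theorem 1 cannot be increased. With weights bounded away from zero, the starts in Proposition 3(b) satisfy the hypotheses of both Theorem 3 and Theorem 4.

**Remark 2.** Jiang and Chen [9, Remark 3] raised the question of what a longer step gains. Run the method on the same problem with slack factors $\alpha$ and $1$, from uniformly random multipliers, and let $N_\alpha$ and $N_1$ be the numbers of iterations. Since $\gamma$ does not depend on $\alpha$, (6.7) gives $N_\alpha/N_1\to1/\alpha$ in probability whenever $n\to\infty$ and $n\varepsilon^d\to0$. In this regime no fixed $\alpha\in(0,2)$ is asymptotically optimal, because every larger one in this interval is better.

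## 7. Comparison with Published Numerical Experience

In [9] the customers are drawn from $(-10,10)^2$ and the weights from $(0,5)$. We take both distributions to be uniform. Then $m=0$, which is interior to the disc $X$ used there, and $f(m)\,\mathbb Ew^2=1/48$. The tolerance is $\varepsilon=10^{-5}$ and $n\le2000$, so $n\varepsilon^2$ is very small.

The limit law (1.2) has mean $\pi/\sqrt{48}$. This suggests the estimate

$$N\approx\frac{\pi}{\alpha\sqrt{48}}\,\sqrt n\,\log\frac{10^5}{\sqrt n}, \tag{7.1}$$

which contains no fitted parameter.

Table 7.1. Average numbers of iterations from [9, Table 7.3] and the estimate (7.1)

| $n$ | reported, $\alpha=1$ | (7.1), $\alpha=1$ | reported, $\alpha=1.6$ | (7.1), $\alpha=1.6$ | ratio of reported values |
|---|---|---|---|---|---|
| 100 | 61.84 | 42 | 38.93 | 26 | 0.630 |
| 500 | 105.30 | 85 | 61.88 | 53 | 0.588 |
| 1000 | 122.10 | 116 | 81.80 | 72 | 0.670 |
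| 2000 | 138.90 | 156 | 86.30 | 98 | 0.621 |

The limiting ratio in Remark 2 is $1/1.6=0.625$. The comparison is only an illustration: [9] does not specify the initial points of these runs, and we have not proved convergence of means. The limit law has infinite variance, so averages over a few problems should be expected to fluctuate.

## 8. Conclusions

Under Assumption 1, the behavior of the projection-type method is decided by the customers nearest to the solution. The facility converges at the rate $k^{-d}$, and exponential decay sets in on the scale of $n^{1/d}$ steps. For nondegenerate starts, the number of iterations is asymptotically deterministic when $\varepsilon\to0$ and $n\varepsilon^d\to\infty$, and it follows a Fréchet law when $n\varepsilon^d\to0$.

Several cases remain open. We have not determined the law of $N$ when $n\varepsilon^d$ has a finite positive limit. Theorems 1 and 2 cover zero initial multipliers, but we have not verified the nondegeneracy conditions for that start. The case where $m$ is not interior to $X$ is not treated. Finally, the proofs use the local integrability of $1/|x|$, which fails in one dimension, so they do not extend to the $l_1$ and $l_\infty$ problems of [9].
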